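\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lh}{\mathcal{L}_h}
\newcommand{\Nz}{\mathcal{N}_0}
\newcommand{\Ion}{I_{\mathrm{ion}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A sharp time step threshold for scalable solvers of the fully implicit
Bidomain scheme with equal anisotropy ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the time steps for which the monolithic Backward Euler step of the
Bidomain model admits a scalable and quasi-optimal domain decomposition solver.
We consider Rogers--McCulloch kinetics and trilinear elements on a cube, with
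constant, axis-aligned, proportional conductivity tensors, and we measure the
error in the maximum norm. Up to an explicit threshold, about $0.368$ ms for the
usual parameters, a bounded number of exchanges between neighboring subdomains
is enough for bounded data with non-negative gate. For every larger time step we
construct, on fine meshes and large subdomains, bounded data for which any
linear or non-linear domain decomposition method with polylogarithmic coarse
information needs a number of iterations that grows like a power of $H/h$. For
these data the solution is unique and the reduced Jacobian at the solution is
uniformly positive definite. For a suitable initial guess, Newton's method with
line search is not scalable even with exact linear solves. Finally, for
arbitrary constant tensors, we show that the planar front produced by step data
ceases to exist at a second threshold, about $0.714$ ms.
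\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}

The electrical activation of the heart travels as a front that is far thinner
than the organ. Simulations of the Bidomain model \cite{CPS} therefore need fine
meshes, thousands of time steps and parallel solvers whose iteration counts stay
bounded as processors are added. Fully implicit schemes are attractive because
they may allow longer steps \cite{MC}, at the price of a large non-linear system
at each of them.

Huynh \cite{H} proposed and analyzed a Newton--Krylov solver for the monolithic
Backward Euler scheme, preconditioned by Balancing Domain Decomposition by
Constraints (BDDC). The analysis assumes that
$\chi C_m+\tau\,\partial_v\Ion$ is positive. For the Rogers--McCulloch model
this limits the time step $\tau$ to about $0.37$ ms. The same hypothesis
underlies the Schwarz \cite{MPS}, dual-primal \cite{HPS} and quasi-Newton
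\cite{BHPS} theories for the decoupled scheme. It is natural to ask whether a
finer analysis, another coarse space or a non-linear preconditioner
\cite{CK,KLR} could remove it.

The main contribution of this paper is a proof that, in the worst case, none of
these can. We work with the discretization and the ionic model of \cite{H}, in a
homogeneous cube with axis-aligned fibers and equal anisotropy ratios. The cube
is split into $N$ subdomains of size $H$, with mesh size $h$. There is an
explicit threshold $\tau_*$, equal to $0.368\ldots$ ms for the parameters of
\cite{H}, with the following properties.
\begin{itemize}
\item For $\tau\le\tau_*$ and bounded data with non-negative gate, any fixed
accuracy is reached with a bounded number of neighbor exchanges and no coarse
problem, uniformly in $N$, $h$ and large $H$ (Theorem \ref{upper}).
\item For each $\tau>\tau_*$ there is a sequence of meshes and decompositions,
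with $N\to\infty$, on which every method that sends $K$ bits per subdomain and
round to the coarse level needs, for some bounded data, at least
\[
 \frac{c\,(H/h)^{1/2}}{K^{1/2}\log(H/h)}
\]
rounds to reach a certain fixed accuracy in the potential (Theorem \ref{lower}
and Corollary \ref{cor}). Local computations and messages between neighbors are
unrestricted.
\item On the same data, for a suitable initial guess, Newton's method with exact
linear solves and a residual line search needs a number of iterations
proportional to the diameter of the tissue, up to a logarithm.
\end{itemize}
The hard instances have exactly one solution, and the reduced Jacobian there is
spectrally equivalent to that of a passive tissue. The obstruction is thus
non-linear. We use the gating variable to draw many parallel strands in the
homogeneous medium, each of which carries one bit across the whole tissue within
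a single time step. A solver for general conductivities must in particular solve
these instances, so the lower bounds apply to it as well.

The lower bounds of classical domain decomposition theory concern a given method,
such as a one-level preconditioner \cite{TW}. The closest method-independent
result known to us is the bound of Engquist and Zhao \cite{EZ} on the separation
rank of the Helmholtz Green's function, which concerns a linear indefinite
problem. Our communication model and counting argument are of the kind used for
hybrid networks \cite{AHKSS}. The analysis of the strands combines the sliding
method \cite{BN}, a corrector in the style of Fife and McLeod \cite{FM}, and a
factorization by a positive solution as in \cite{LM}. Its mechanism is related to
the passage of bistable fronts through narrowing cylinders \cite{BBC}. We know of
no earlier lower bound for general solvers of implicit cardiac schemes.

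Section \ref{model} recalls the model, and Section \ref{scheme} the scheme and
some discrete estimates. Section \ref{dd} defines the class of solvers. The upper
and lower bounds are proved in Section \ref{estimates}. Section \ref{planar}
treats planar fronts for arbitrary tensors and evaluates the thresholds.

%----------------------------------------------------------------------
\section{The cardiac electrical model}\label{model}

\subsection{Bidomain model}
Let $u_i,u_e$ be the intra- and extracellular potentials, $v=u_i-u_e$ the
transmembrane potential, $w$ the gating variable and $c_m=\chi C_m$ the membrane
capacitance per unit volume. In an insulated tissue $\Omega$ without applied
currents,
\begin{equation}\label{bido}
\begin{cases}
 c_m\partial_tv-\operatorname{div}(D_i\nabla u_i)+\Ion(v,w)=0,\\
 -c_m\partial_tv-\operatorname{div}(D_e\nabla u_e)-\Ion(v,w)=0,\\
 \partial_tw-R(v,w)=0,
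\end{cases}
\end{equation}
with $\mathbf n^TD_{i,e}\nabla u_{i,e}=0$ on $\partial\Omega$. Until Section
\ref{planar} we assume that
\begin{equation}\label{A}
 D_i \text{ is constant, diagonal and positive definite},\qquad
 D_e=\lambda D_i,\quad \lambda>0,
\end{equation}
and we write
$\frac{\lambda}{1+\lambda}D_i=\operatorname{diag}(\sigma_1,\sigma_2,\sigma_3)$.

\subsection{Ionic current model}
The Rogers--McCulloch model \cite{RM} is
\[
 \Ion(v,w)=Gv\Big(1-\frac v{v_{th}}\Big)\Big(1-\frac v{v_p}\Big)+\eta_1vw,
 \qquad R(v,w)=\eta_2\Big(\frac v{v_p}-w\Big),
\]
with positive coefficients. Through the product $\eta_1vw$, the state of the gate
changes the local slope of the current--voltage relation. Our construction rests
on this feature.

%----------------------------------------------------------------------
\section{Space discretization and implicit time scheme}\label{scheme}

\subsection{Fully implicit scheme}
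Let $\Omega=(0,PH)^3$, with $P$ an integer, carry a uniform $Q_1$ mesh of size
$h$, where $H/h$ is an integer. Let $M$ be the consistent mass matrix and
$A_{i,e}$ the stiffness matrices. With nodal interpolation of the ionic current,
as in \cite{H}, the step from the data $(v^n,w^n)$ is
\begin{equation}\label{step}
\begin{cases}
 c_mM(v-v^n)+\tau A_iu_i+\tau M\Ion(v,w)=0,\\
 -c_mM(v-v^n)+\tau A_eu_e-\tau M\Ion(v,w)=0,\\
 w-w^n-\tau R(v,w)=0 .
\end{cases}
\end{equation}
Solutions that differ by a common constant in $u_i,u_e$ are identified. The sum
of the first two equations shows that $u_i+\lambda u_e$ is constant, and the
third equation is affine. Hence \eqref{step} is equivalent to
\begin{equation}\label{red}
 \tau M^{-1}Av+g(v;w^n)=c_mv^n,\qquad
 g(v;w^n)=(c_m+\tau G+\gamma w^n)v-\tau b_2v^2+\tau b_3v^3,
\end{equation}
where $A=\frac\lambda{1+\lambda}A_i$ and
\[
 \gamma=\frac{\tau\eta_1}{1+\tau\eta_2},\qquad
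 b_2=\frac G{v_{th}}+\frac{G-\gamma\eta_2}{v_p},\qquad
 b_3=\frac G{v_{th}v_p}.
\]
We call $J(v)=\tau M^{-1}A+\operatorname{diag}\partial_vg$ the reduced Jacobian.
If an initial guess satisfies the two eliminated affine relations, then so do all
damped Newton iterates for \eqref{step}, and they coincide with those for
\eqref{red}.

Define
\begin{equation}\label{mu}
 \bar v=\frac{b_2}{3b_3},\qquad
 \mu=\mu(\tau)=\tau\Big(\frac{b_2^2}{3b_3}-G\Big)-c_m .
\end{equation}
Then $g(\bar v+z;w^n)=g(\bar v;w^n)+(\gamma w^n-\mu)z+\tau b_3z^3$. Thus $g$ is
increasing in $v$ for all $w^n\ge0$ exactly when $\mu\le0$. For the parameters of
\cite{H} this means $\tau\le\tau_*\approx0.368$ ms; see Section \ref{planar}.

\subsection{Normal form}
Given $\nu>0$, set $\delta_k=(\tau\sigma_k/\nu)^{1/2}$ and
$V=(\nu/(\tau b_3))^{1/2}$. We measure $x_k$ in units of $\delta_k$ and write
$v=\bar v+Vu$. The box now has sides $L_k=PH/\delta_k$ and mesh sizes
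$h_k=h/\delta_k$. We assume $\bar h:=\max_kh_k\le1$. Equation \eqref{red} becomes
\begin{equation}\label{nf}
 \Lh u+u^3-au=f,\qquad
 a=\frac{\mu-\gamma w^n}{\nu},\qquad
 f=\frac{c_mv^n-g(\bar v;w^n)}{\nu V},
\end{equation}
where $\Lh=\nu^{-1}\tau M^{-1}A$. Every pair $(a,f)$ corresponds to exactly one
pair $(v^n,w^n)$.

We extend all functions to $\R^3$, or to the infinite lattice, by repeated even
reflection in the faces of the box, and call such extensions \emph{symmetric}.
Let $d_k$ be the forward difference quotient, $\nabla_h=(d_1,d_2,d_3)$,
$\Delta_k=-d_k^*d_k$ and $\Delta_h=\sum_k\Delta_k$. In one dimension, the boundary
rows of the mass and stiffness matrices are one half of the interior rows applied
to the even extension. The tensor product structure of $M$ and $A$ therefore
gives
\begin{equation}\label{Lh}
 \Lh=-\sum_k\mathcal B_k\Delta_k,\qquad
 \mathcal B_k=\big(1+\tfrac16h_k^2\Delta_k\big)^{-1}.
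\end{equation}
The operator $\mathcal B_k$ is the convolution in direction $k$ with
$\sqrt3(\sqrt3-2)^{|j|}$, and its symbol lies in $[1,3]$. Hence $\Lh$ is
self-adjoint and $\Lh\ge-\Delta_h\ge0$ for the inner product
$(z,z')=h_1h_2h_3\sum zz'$, whose norm we denote by $\|\cdot\|$. The same is true
for symmetric functions when the sum runs over one period, which is a multiple of
the lumped mass inner product on the box. In particular \eqref{nf} is the
Euler--Lagrange equation of a coercive function, and has a solution.

\subsection{Properties of the discrete equation}
From now on $c$ and $C$ are positive constants independent of $P$, $H$ and $h$.
We use exponential weights, as in \cite{CT}.

\begin{lemma}\label{weight}
Let $\rho(x)=e^{-\kappa|x-x_0|}$ with $0<\kappa\le1$. For every bounded lattice
function $z$,
\begin{align}
 (\Lh z,\rho^2z)&\ge(\Lh(\rho z),\rho z)-C\kappa^2\|\rho z\|^2,\label{w1}\\
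 c\|\rho\nabla_hz\|^2&\le(\Lh z,\rho^2z)+C\|\rho z\|^2,\label{w2}\\
 \textstyle\sum_{|\alpha|\le2}\|\rho\, d^\alpha z\|&\le
 C\big(\|\rho\Lh z\|+\|\rho z\|\big).\label{w3}
\end{align}
\end{lemma}

\begin{proof}
Let $l(x,x')$ be the entries of $\Lh$. By symmetry,
\[
 (\Lh z,\rho^2z)-(\Lh(\rho z),\rho z)=\tfrac12h_1h_2h_3
 \sum_{x,x'}l(x,x')\big(\rho(x)-\rho(x')\big)^2z(x)z(x').
\]
Only pairs lying $j$ steps apart in a single direction $k$ contribute. For them,
$|l|\le Ch_k^{-2}(2-\sqrt3)^{|j|}$ and
$(\rho(x)-\rho(x'))^2\le\kappa^2j^2h_k^2e^{|j|}\rho(x)\rho(x')$. Since
$e(2-\sqrt3)<1$, this proves \eqref{w1}. The bound
$(\Lh(\rho z),\rho z)\ge\|\nabla_h(\rho z)\|^2$ and the product rule give
\eqref{w2}. For \eqref{w3}, apply \eqref{w2} to $z$ and to $d_kz$, and sum by
parts in the second case:
$(\Lh d_kz,\rho^2d_kz)\le
C\|\rho\Lh z\|(\|\rho\nabla_hd_kz\|+\|\rho d_kz\|)$.
\end{proof}

\begin{lemma}\label{reg}
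Let $u$ be a bounded solution of \eqref{nf} on the infinite lattice, with
$|a|,|f|\le R_0$. The following holds with constants that depend on $R_0$.
\begin{itemize}
\item[(i)] $|u(x)|\le C$ and $|u(x)-u(x')|\le C|x-x'|^{1/2}$.
\item[(ii)] Suppose that $u$ is symmetric, and that $a,f$ are restrictions of
symmetric functions on $\R^3$ with derivatives up to order four bounded by $R_0$.
Then there is a symmetric $\tilde u\in C^2(\R^3)$ such that
\[
 |\tilde u-u|\le C\bar h^2\ \text{ at the nodes},\qquad
 |-\Delta\tilde u+\tilde u^3-a\tilde u-f|\le C\bar h^2\ \text{ in }\R^3 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take $\kappa=1$ and put
$\tn z_m=\sup_{x_0}\sum_{|\alpha|\le m}\|\rho\,d^\alpha z\|$. We use the discrete
Sobolev embeddings $H^1\subset L^6$ and $H^2\subset C^{1/2}$ on boxes of unit
size, and the algebra property of $H^m$ for $m\ge2$.

(i) Test \eqref{nf} with $\rho^2u$. By \eqref{w2},
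$c\|\rho\nabla_hu\|^2+\|\rho u^2\|^2\le C+C\|\rho u\|^2$, so $\tn u_1\le C$.
Then $\tn{u^3}_0\le C$, and \eqref{w3} gives $\tn u_2\le C$.

(ii) Applying \eqref{w3} to difference quotients of $u$ gives
$\tn u_{m+2}\le C(\tn{f+au-u^3}_m+\tn u_m)$. The cases $m=2$ and $m=4$ yield
$\tn u_6\le C$, so the difference quotients of $u$ up to order four are bounded.
By \eqref{Lh},
$\Lh u+\Delta_hu=\frac16\sum_kh_k^2\mathcal B_k\Delta_k^2u=O(\bar h^2)$.

Let $Qz$ be the sum of the centered tensor product cubic B-splines with
coefficients $z$. Define $Q_kz$ in the same way, with the hat function in
direction $k$. Set $\tilde u=Qu$, so that $\partial_k^2\tilde u=Q_k\Delta_ku$.
Both $Q$ and $Q_k$ are local averages that reproduce affine functions. Hence
$Qu=u+O(\bar h^2)$ at the nodes and $Q_k\Delta_ku=Q\Delta_ku+O(\bar h^2)$.
Taylor's formula about $(x,\tilde u(x))$ gives
$Q(f+au-u^3)=f+a\tilde u-\tilde u^3+O(\bar h^2)$. The claim follows by applying
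$Q$ to \eqref{nf}.
\end{proof}

%----------------------------------------------------------------------
\section{Domain decomposition solvers}\label{dd}

We split $\Omega$ into $N=P^3$ cubes of side $H$, one for each processor. A
processor knows the mesh, $\tau$ and the coefficients of the model, together with
the data $(v^n,w^n)$ at the nodes of its closed subdomain. A \emph{domain
decomposition solver} runs for $r$ rounds. In round $k$ every processor
\begin{enumerate}
\item performs an arbitrary computation, possibly randomized;
\item sends arbitrary messages to the processors whose subdomains touch its own;
\item publishes a prescribed number $\beta_k$ of bits, which all processors can
read.
\end{enumerate}
At the end each processor computes an approximation of $v$ at its own nodes. The
error is measured in the maximum norm. We call $B=\sum_k\beta_k$ the
\emph{coarse information} per subdomain.

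\begin{remark}
One iteration of the Newton--Krylov--BDDC solver of \cite{H} takes a bounded
number of rounds. Local solves and the exchange of the dense deluxe matrices fall
under items 1 and 2. Item 3 carries the local contributions to the coarse matrix,
to the coarse residual and to inner products, as floating point numbers. Every
processor can then solve the coarse problem exactly. The definition equally
covers overlapping Schwarz methods, non-linear local and coarse solves
\cite{CK,KLR}, adaptive coarse spaces, further levels above the subdomain level,
continuation and quasi-Newton updates. The setup phase is included in the count.
\end{remark}

%----------------------------------------------------------------------
\section{Estimates for the number of iterations}\label{estimates}

\begin{theorem}\label{upper}
Assume \eqref{A} and $\mu(\tau)\le0$. Let $|v^n|\le R_0$, $0\le w^n\le R_0$ and
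$h^2\le\tau\min_k\sigma_k/c_m$. Then \eqref{step} has a unique solution. For each
$r\ge1$ there is a solver with $r$ rounds and $B=0$ whose error is at most
$C(rH)^{-1/20}$. If $\mu<0$, the error is at most $Ce^{-crH}$. The constants
depend only on $R_0$, $\tau$ and the coefficients of the model.
\end{theorem}

In particular, a single round achieves any fixed accuracy once the subdomains are
large. Our main result shows that this fails as soon as $\mu>0$.

\begin{theorem}\label{lower}
Assume \eqref{A} and $\mu(\tau)>0$. There are a length $\delta$, a voltage
$V_0>0$ and constants $c,C$, depending only on $\tau$ and the coefficients of the
model, with the following property. Put $\ell=PH/\delta$ and suppose that
\begin{equation}\label{regime}
 P\ge2,\qquad H\ge C\delta,\qquad h\le c\,\delta\,\ell^{-1/2}.
\end{equation}
Then there is a finite family of data, with $|v^n|\le C$ and $0\le w^n\le C$,
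such that:
\begin{itemize}
\item[(i)] For each member, \eqref{step} has exactly one solution. At this
solution, in the lumped mass inner product,
\[
 c\,(c_mI+\tau M^{-1}A)\le J(v)\le C\,(c_mI+\tau M^{-1}A).
\]
\item[(ii)] If a domain decomposition solver has error less than $V_0$ on each
member with probability at least $1/2$, then
\[
 r\ge P-1\qquad\text{or}\qquad
 (r+1)\,B\ge c\,\frac{(H/\delta)^2}{\log^2\ell}.
\]
\item[(iii)] There are two members, differing only within distance $3\delta$ of
one face of $\Omega$, for which the following holds. Apply Newton's method to the
second, starting from the solution of the first, with exact linear solves and any
step lengths in $(0,1]$. If the iterates satisfy $\|v\|_\infty\le YV_0$ for some
$Y\ge1$, then at least $c\,\ell/\log(\ell Y)$ iterations are needed to reach an
error less than $V_0$. If the Euclidean norm of the residual never increases, at
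least $c\,\ell/\log(PH/h)$ iterations are needed.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{A} and $\mu(\tau)>0$. There is a sequence of meshes and
decompositions, with $N\to\infty$ and $H/h$ of order $N^{2/3}$, on which every
solver as in (ii) that publishes at most $K\ge1$ bits per subdomain and round has
\[
 r\ge\frac{c\,(H/h)^{1/2}}{K^{1/2}\log(H/h)}.
\]
Thus $r$ and $K$ cannot both be polylogarithmic in $H/h$ and $N$, uniformly in
$H$.
\end{corollary}

\begin{proof}
Take $H=P\delta$ and $H/h=\lceil CP^2\rceil$ with $C$ large. Then \eqref{regime}
holds for large $P$, and $B\le rK$.
\end{proof}

\subsection{Proof of the upper bound}
Choose $\nu=c_m$, so that $\bar h\le1$ and $a\le\mu/\nu\le0$. The left-hand side
of \eqref{nf} is strictly monotone, which gives uniqueness.

In $r$ rounds each processor collects the data on its subdomain enlarged by $r$
layers of subdomains. It solves \eqref{step} on this box with insulated boundary.
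Let $u'$ be the result, extended by reflection in the faces of the enlarged box,
and let $a',f'$ be its data. For a node $x_0$ of the subdomain, $(a',f')=(a,f)$
within a distance $d\ge crH$ of $x_0$. The difference $z=u-u'$ solves
\[
 \Lh z+(u^2+uu'+u'^2-a)z=f-f'+(a-a')u' .
\]
By Lemma \ref{reg}, both $z$ and the right-hand side are bounded, so we may
assume $d\ge1$. We test with $\rho^2z$, and use \eqref{w1} and
$u^2+uu'+u'^2\ge z^2/4$:
\[
 \tfrac14\|\rho z^2\|^2+\frac{|\mu|}\nu\|\rho z\|^2
 \le C\kappa^2\|\rho z\|^2+C\kappa^{-3}e^{-\kappa d}.
\]
If $\mu<0$, a small fixed $\kappa$ gives $\|\rho z^2\|^2\le Ce^{-\kappa d}$. In
general, the inequality $C\kappa^2z^2\le z^4/8+C'\kappa^4$ and the choice
$\kappa=d^{-1/2}$ give $\|\rho z^2\|^2\le Cd^{-1/2}$. By the H\"older bound,
$|z|\ge|z(x_0)|/2$ on a ball of radius $c|z(x_0)|^2$. Hence
$|z(x_0)|^{10}\le C\|\rho z^2\|^2$, and Theorem \ref{upper} follows. \qed

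\subsection{Construction of the strands}
We work in the scaled box, and write $L=L_1$ and $x=(x_1,y)$ with $y\in\R^2$.
Throughout, $L$ is large and $L_2,L_3$ are comparable to $L$.

\medskip\noindent\emph{One strand.}
Fix a smooth positive radial function $\varphi$ on $\R^2$ that equals the Bessel
function $K_0(|y|)$ for $|y|\ge1$. Then $p=\Delta\varphi/\varphi$ is smooth and
equals $1$ for $|y|\ge1$. Moreover $|\nabla\varphi|\le C\varphi$, and $\varphi$
and its derivatives are $O(e^{-|y|})$. For a large fixed $\Lambda$, the function
$\psi=1+\Lambda\varphi$ satisfies
\begin{equation}\label{psi}
 \big(-\Delta+p+\tfrac12\varphi^2\big)\psi
 =p+\tfrac12\varphi^2+\tfrac12\Lambda\varphi^3\ge1 .
\end{equation}
Fix a smooth, odd, non-decreasing function $\omega$ that is positive on
$(0,\infty)$ and equals $1$ on $[1,\infty)$. For $0\le x_1\le L$ put
\[
 \theta(x_1)=1-\frac1{2L}\int_0^{x_1}\omega(t)\,\omega(L-t)\,dt .
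\]
This function decreases, takes values in $[\frac12,1]$, has a smooth symmetric
extension, and satisfies $|\theta''|\le C/L$. Define
\[
 a_0=-p-\frac{\theta''}\theta+\theta^2\varphi^2,\qquad
 \Nz u=-\Delta u+u^3-a_0u,\qquad
 f_0=F_0\,\zeta_1(x_1)\,\varphi(y).
\]
Here $\zeta_1$ is a smooth cutoff that equals $1$ on $[0,2]$ and $0$ on
$[3,\infty)$. The constant $F_0>0$ is fixed in the proof of Lemma \ref{key}.

By construction $\Nz(\pm\theta\varphi)=0$, so the strand has two states of
opposite sign. The source selects one of them near $x_1=0$. The slow decrease of
$\theta$ will prevent a transition to the other one further on.

\medskip\noindent\emph{Many strands.}
Let $W=8\log L$. Divide the cross-section of the box into $m$ congruent
rectangles with sides between $2W$ and $4W$, so that
\begin{equation}\label{m}
 m\ge L_2L_3/(16W^2).
\end{equation}
Let $y_j$ be their centers and $T_j$ the closed tubes over them. Let $\zeta_2(y)$
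be a cutoff with bounded derivatives that equals $1$ for $|y|\le W-2$ and $0$ for
$|y|\ge W-1$. For $s\in\{-1,1\}^m$ we set
\begin{equation}\label{data}
 a=-p-\frac{\theta''}\theta+\zeta_2\theta^2\varphi^2,\qquad
 f^s=s_j\,\zeta_2f_0\qquad\text{in }T_j.
\end{equation}
In $T_j$, functions of $y$ are always evaluated at $y-y_j$. The symmetric
extensions of $a$ and $f^s$ are smooth, with derivatives bounded independently of
$L$. In $T_j$ they differ from $a_0$ and $s_jf_0$ by $O(e^{-W})$.

We first need the transition layers of a strand with constant $\theta$. The
maximum principles and interior estimates used below are those of \cite{GT}.

\begin{lemma}\label{wall}
For $\vartheta\in[\frac12,1]$ there is a smooth function
$\Phi=\Phi_\vartheta(\xi,y)$ on $\R\times\R^2$, odd in $\xi$, such that
\begin{equation}\label{walleq}
 -\Delta\Phi+p\Phi+\vartheta^2(\Phi^2-\varphi^2)\Phi=0,\qquad
 |\Phi|\le\varphi,\qquad\Phi_\xi<0,\qquad
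 |\Phi_\xi|+|\Phi_{\xi\xi}|\le C\varphi .
\end{equation}
Both $\Phi$ and $\Phi_\xi$ are continuous in $(\vartheta,\xi,y)$. Moreover
$\Phi\to\pm\varphi$ as $\xi\to\mp\infty$, uniformly in $(\vartheta,y)$.
\end{lemma}

\begin{proof}
We have
$\int_{\R^2}|\nabla\varphi|^2+(p-\varphi^2/4)\varphi^2=-\frac14\int\varphi^4<0$.
Multiplying $\varphi$ by wide cutoffs, we find a smooth bounded domain in the
half-space $\{\xi<0\}$ on which $-\Delta+p-\varphi^2/4$ has a negative principal
Dirichlet eigenvalue. A small multiple of the positive eigenfunction, extended by
zero, is a subsolution $\underline\Phi\le\varphi$ for all $\vartheta$. The
function $\varphi$ is a supersolution.

Monotone iteration from $\varphi$ gives a solution $\Phi$ in the half-space that
vanishes at $\xi=0$. It lies above every subsolution between $0$ and $\varphi$
with zero boundary values, and in particular above $\underline\Phi$. For $t>0$,
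the translate $\Phi(\xi+t,y)$, extended by zero, is such a subsolution. Thus
$\Phi$ is non-increasing in $\xi$. Its odd extension solves the equation in
$\R^3$, and $\Phi_\xi<0$ by the strong maximum principle. Both $\Phi$ and
$\Phi_\xi$ solve linear equations with bounded coefficients. Interior estimates
and $|\nabla\varphi|\le C\varphi$ give
$|\nabla\Phi|+|\nabla\Phi_\xi|\le C\varphi$.

The limit $\varphi_1$ of $\Phi$ as $\xi\to-\infty$ is a positive solution,
independent of $\xi$, with $\varphi_1\le\varphi$. Green's identity with $\varphi$
gives $\int(\varphi^2-\varphi_1^2)\varphi\varphi_1=0$, so $\varphi_1=\varphi$.

Let $\Phi'\not\equiv0$ be any half-space solution with zero boundary values that
is non-increasing in $\xi$ and lies between $0$ and $\varphi$. Then
$0<\Phi'\le\Phi$. In Green's identity on $(-t,0)\times\R^2$, the boundary term
tends to zero as $t\to\infty$, because both $\xi$-derivatives do. Hence
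$\int(\Phi^2-\Phi'^2)\Phi\Phi'=0$ and $\Phi'=\Phi$. This uniqueness, the common
lower bound $\underline\Phi$ and local compactness give the continuity in
$\vartheta$. The limits are uniform by Dini's theorem and the decay of $\varphi$.
\end{proof}

The next lemma is the key point. It applies to every approximate solution, stable
or not.

\begin{lemma}\label{key}
There are constants $F_0,c_0>0$ such that the following holds for large $L$. If
$u\in C^2(\R^3)$ is symmetric and $|-\Delta u+u^3-au-f^s|\le c_0/L$, then
\[
 s_j\,u\ge\theta\varphi-C/L\qquad\text{in }T_j,\quad j=1,\dots,m .
\]
\end{lemma}

\begin{proof}
The equation is odd in $(u,f^s)$, so we may take $s_j=1$.

\smallskip\noindent\emph{Step 1: a sliding layer.}
Fix a smooth function $S$ that is constant near $0$ and satisfies $S(x_1)=x_1$
for $x_1\ge2$. For $t\in\R$, let $\vartheta(t)$ be the value of $\theta$ at the
point of $[0,L]$ nearest to $t$. Define
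\[
 U_t(x)=\theta(x_1)\,\Phi_{\vartheta(t)}\big(S(x_1)-t,y\big).
\]
Then $\partial_1U_t=0$ at $x_1=0$ and $\partial_1U_t<0$ at $x_1=L$. By
\eqref{walleq},
\[
 \Nz U_t=-2\theta'S'\Phi_\xi
 +\theta(\theta^2-\vartheta^2)(\Phi^2-\varphi^2)\Phi
 -\theta S''\Phi_\xi+\theta(1-S'^2)\Phi_{\xi\xi}.
\]
This is bounded by $C_1\varphi$, with $C_1$ independent of $t$ and $L$. We choose
$F_0=C_1+1$. For $x_1\ge2$ the last two terms vanish. There both $\Phi$ and
$\theta(x_1)-\vartheta(t)$ have, weakly, the sign of $t-x_1$, so the second term
is non-positive. Consequently
\begin{equation}\label{margin}
 \Nz U_t-f_0\le
 \begin{cases}
  -\varphi,&x_1\le2,\\
  -2|\theta'|\,|\Phi_\xi|,&x_1\ge2 .
 \end{cases}
\end{equation}

\smallskip\noindent\emph{Step 2: a uniform margin.}
Let $A_0=3\sup\varphi^2\psi$. Fix $\varepsilon_1>0$, independent of $L$, with
$\varepsilon_1(1+3\sup\varphi^2+\sup|a_0|)\le\frac18$. The second derivative of
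$\frac12\varepsilon_1(\frac12-|x_1-L|)_+^2$ is at most $\varepsilon_1$ and has a
negative point mass at $L$. Mollifying this function, we obtain a smooth $q$, even
about $L$ and supported in $[L-1,L+1]$, and a constant $d_0>0$ such that
\[
 0\le q\le\varepsilon_1,\qquad q''\le\varepsilon_1,\qquad
 q''\le-A_0\ \text{ on }[L-d_0,L].
\]
Put $\Psi=\psi(y)+q(x_1)\ge1$. For any $U$ with $|U|\le\theta\varphi$,
\begin{align*}
 (-\Delta+3U^2-a_0)\Psi={}&(-\Delta+p+2\theta^2\varphi^2)\psi
 -3(\theta^2\varphi^2-U^2)\psi\\
 &-q''+(3U^2-a_0)q+\frac{\theta''}\theta\psi .
\end{align*}
By \eqref{psi} we get, for large $L$,
\begin{equation}\label{lin}
 (-\Delta+3U^2-a_0)\Psi\ge
 \begin{cases}
  \frac34-3(\theta^2\varphi^2-U^2)\psi&\text{everywhere},\\
  \frac34&\text{for }x_1\ge L-d_0 .
 \end{cases}
\end{equation}

By Lemma \ref{wall} there is a compact set $\mathcal K\subset\R^3$ outside which
$3(\varphi^2-\Phi_\vartheta^2)\psi\le\frac14$ for all $\vartheta$. Call $x$
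exceptional if $(S(x_1)-t,y)\in\mathcal K$ and $x_1\le L-d_0$. For $U=U_t$, the
left-hand side of \eqref{lin} is at least $-A_0$ at exceptional points and at
least $\frac12$ elsewhere. On $\mathcal K$, the functions $\varphi$ and
$|\Phi_\xi|$ have a positive lower bound that is uniform in $\vartheta$. Also
$|\theta'|\ge\omega(d_0)/(2L)$ on $[2,L-d_0]$. Hence \eqref{margin} gives
$\Nz U_t-f_0\le-c_1/L$ at exceptional points, for some constant $c_1>0$. Set
\[
 \varepsilon=\frac{c_1}{(A_0+1)L},\qquad
 c_0=\frac{c_1}{16(A_0+1)},\qquad Z_t=U_t-\varepsilon\Psi .
\]
Since
$\Nz Z_t=\Nz U_t-\varepsilon(-\Delta+3U_t^2-a_0)\Psi+O(\varepsilon^2)$, at both
kinds of points we obtain
\begin{equation}\label{sub}
 \Nz Z_t-f_0\le-\varepsilon/4\qquad\text{for all }t\in\R .
\end{equation}

\smallskip\noindent\emph{Step 3: the other strands are negligible.}
Evaluating the equation at a maximum of $|u|$ gives $|u|\le C$. Let
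$(x_1^\circ,y^\circ)$ lie on a lateral wall of $T_j$. The points of the square
$|y-y^\circ|_\infty\le W/2$ are at distance at least $W/2$ from all centers and
their reflections. Over this square, $u^2-a\ge\frac14$ and
$|f^s|\le Ce^{-W/2}$. Since $u$ is periodic in $x_1$, the maximum principle
yields
\[
 |u|\le4\Big(\frac{c_0}L+Ce^{-W/2}\Big)
 +\frac C{\cosh(W/4)}\sum_{k=2,3}\cosh\frac{x_k-x_k^\circ}2 ,
 \qquad y^\circ=(x_2^\circ,x_3^\circ).
\]
Recall that $e^{-W/4}=L^{-2}$ and $c_0/L=\varepsilon/16$. For large $L$ we
conclude that
\begin{equation}\label{u}
 |u|<\varepsilon/3\ \text{ on the lateral walls},\qquad
 \Nz u-f_0>-\varepsilon/8\ \text{ in }T_j .
\end{equation}

\smallskip\noindent\emph{Step 4: sliding.}
Call $Z\in C^2(T_j)$ admissible if $\Nz Z-f_0\le-\varepsilon/4$ in $T_j$,
$Z\le-\varepsilon/2$ on the lateral walls, $\partial_1Z=0$ at $x_1=0$, and
$\partial_1Z\le0$ at $x_1=L$. We claim that an admissible $Z\le u$ satisfies
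$Z<u$.

Suppose that $u-Z$ vanishes at some point. By \eqref{u}, this point is not on a
lateral wall. If it lies on an end face, then $\partial_1u=0$ there, and
minimality together with the condition on $\partial_1Z$ forces
$\partial_1(u-Z)=0$. In all cases $\Delta(u-Z)\ge0$ at the point. Then
$\Nz u\le\Nz Z$ there, which contradicts \eqref{u}. It follows that a continuous
family of admissible functions that starts below $u$ stays below $u$.

Consider first $Z=-\theta\varphi-t\Psi$ with $t\ge\varepsilon/2$. The terms of
order $t^2$ and $t^3$ in $\Nz Z$ are negative, so $\Nz Z\le-\frac34t$ by
\eqref{lin}. Since $f_0\ge0$, these functions are admissible. They lie below $u$
for large $t$, and therefore $u>-\theta\varphi-\varepsilon\Psi/2$.

The functions $Z_t$ are admissible by \eqref{sub}, because $|U_t|\le Ce^{-W}$ on
the lateral walls. As $t\to-\infty$ they converge uniformly to
$-\theta\varphi-\varepsilon\Psi$. They thus lie below $u$ for very negative $t$,
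and hence for all $t$. Letting $t\to+\infty$ gives
$u\ge\theta\varphi-\varepsilon\Psi$.
\end{proof}

\subsection{Proof of the lower bound}
Fix $\nu>0$, independent of $L$, with $\nu\sup|a|\le\mu$. This is the only place
where $\mu>0$ is used. By \eqref{nf}, the nodal values of \eqref{data} correspond
to $2^m$ bounded data with $w^n\ge0$. They form our family. Let
$\delta=\max_k\delta_k$, so that all $L_k$ are comparable to $\ell$.

With suitable constants, \eqref{regime} makes $L$ large and $L\bar h^2$ as small
as we wish. By Lemmas \ref{reg} and \ref{key}, every discrete solution with
source $f^s$ satisfies
\begin{equation}\label{sign}
 s_ju\ge\theta\varphi-C/L\qquad\text{at the nodes of }T_j .
\end{equation}
For each $j$ choose a node $x^j$ on the face $x_1=L$ with $|y-y_j|\le1$. Put
$u_*=\frac14\min_{|y|\le1}\varphi$ and $V_0=Vu_*$. Then
\begin{equation}\label{read}
 s_j\,u(x^j)\ge u_*,\qquad j=1,\dots,m .
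\end{equation}

\medskip\noindent\emph{Proof of (i).}
Let $u,u'$ be solutions for the same $s$, possibly equal, and put
$\mathcal Q=u^2+uu'+u'^2-a$. From $u^2+uu'+u'^2\ge\frac34(u+u')^2$ and
\eqref{sign} we get $\mathcal Q\ge p+\frac12\varphi^2-C/L$ in each tube. The
function $\hat\psi=1+\Lambda\zeta_2\varphi$, defined tube by tube, has a smooth
symmetric extension. By \eqref{psi},
\[
 -\Delta_h\hat\psi+\mathcal Q\hat\psi\ge1-C(L^{-1}+\bar h^2+e^{-W})\ge\tfrac12 .
\]
On each lattice edge, with end values marked $1$ and $2$, we have
$(z_1-z_2)^2\ge(\hat\psi_1-\hat\psi_2)(z_1^2/\hat\psi_1-z_2^2/\hat\psi_2)$.
Summing over the edges and using $\Lh\ge-\Delta_h$, we obtain
\begin{equation}\label{coer}
 \big((\Lh+\mathcal Q)z,z\big)\ge\frac{\|z\|^2}{2\sup\psi}.
\end{equation}
This holds for square summable $z$, and for periodic $z$ with sums over one
period. Since $(\Lh+\mathcal Q)(u-u')=0$, we have $u=u'$. Then
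$J(v)=\nu(\Lh+\mathcal Q)$. As $\mathcal Q$ is bounded, \eqref{coer} gives
$c(\Lh+1)\le\Lh+\mathcal Q\le C(\Lh+1)$.

\medskip\noindent\emph{Proof of (ii).}
Number the layers of subdomains from $1$ to $P$ in the direction $x_1$. Since
$H\ge3\delta$, only the data in layer $1$ depend on $s$. Suppose $r\le P-2$ and
fix the random choices of the solver. Let $\Pi$ be the string of all bits
published by layers $1,\dots,r+1$. It has length $(r+1)P^2B$.

We claim that after round $k\le r$ the states of all processors in layers beyond
$k+1$ are functions of $\Pi$. This is clear for $k=0$. Assume it for some $k<r$.
In the next round, a processor in a layer beyond $k+2$ receives messages only
from layers beyond $k+1$. Every bit published in that round either belongs to
$\Pi$ or comes from a layer beyond $k+1$. This proves the claim.

The output of layer $P$ is therefore a function of $\Pi$. By \eqref{read}, one
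output can have error less than $V_0$ for at most one $s$. Averaging over $s$ and
the random choices gives $\frac12\le2^{(r+1)P^2B-m}$. The assertion follows from
\eqref{m}.

\medskip\noindent\emph{Proof of (iii).}
Let $u^0$ be the solution for $s=(-1,\dots,-1)$. Let
$\mathcal F(u)=\Lh u+u^3-au-f^s$ with $s=(1,\dots,1)$. Then $\mathcal F(u^0)$ is
bounded and vanishes for $x_1\ge3$. Put $J_0=\mathcal F'(u^0)$.

By \eqref{coer} and \eqref{w1}, we have $\|\rho z\|\le C\|\rho J_0z\|$ for a
small fixed $\kappa$. With \eqref{w3} and the Sobolev inequality this gives
\[
 |z(x_0)|\le C\sup_xe^{-\kappa|x-x_0|/2}|J_0z(x)| .
\]
For symmetric $z$ and $x_0$ in the box, the supremum may be taken over the box.
Hence, for any $X$ and $\pi_X(x)=\min\{1,e^{\kappa(x_1-X)/2}\}$,
\begin{equation}\label{decay}
 \|\pi_Xz\|_\infty\le C\|\pi_XJ_0z\|_\infty\qquad\text{on the box}.
\end{equation}

Write the Newton iterates as $u^0+z_k$, with step lengths $\alpha_k$, and set
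$e_k=z_{k+1}-(1-\alpha_k)z_k$. Newton's equation is equivalent to
\[
 J_0e_k=\alpha_k\big(z_k^2(3u^0+2z_k)-\mathcal F(u^0)\big)
 -3z_k(2u^0+z_k)\,e_k .
\]
The right-hand side is bounded by $CY^3$. Suppose that
$|z_k|\le\varepsilon_2\le1$ for $x_1\ge X$, where $X\ge3$. Then \eqref{decay}
gives, for every $d>0$,
\[
 \|\pi_{X+d}e_k\|_\infty\le C\alpha_k\varepsilon_2^2
 +C\varepsilon_2\|\pi_{X+d}e_k\|_\infty+CY^3e^{-\kappa d/2}.
\]
Fix a small $\varepsilon_2\le u_*$ and take $d=C\log(LY)\ge1$ with $C$ large. Then
$|e_k|\le\frac12\varepsilon_2(\alpha_k+1/L)$ for $x_1\ge X+d$. By induction, as
long as $3+kd\le L$,
\[
 |z_k|\le\tfrac12\varepsilon_2(1+k/L)\le\varepsilon_2
 \qquad\text{for }x_1\ge3+kd .
\]
For these $k$, by \eqref{read}, the iterate is non-positive at the nodes $x^j$,
while the solution is at least $u_*$ there. This proves the first bound.

Suppose now that the residual of \eqref{step} does not increase. The mass matrix
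is uniformly well conditioned, so the iterates satisfy
$\|\mathcal F(u)\|^2\le CL^3$, with sums over one period. Testing with $u$ gives
$\|u^2\|^2\le CL^3$, and thus $\|u\|_\infty\le C(PH/h)^{3/4}$. The first bound
then implies the second. Theorem \ref{lower} is proved. \qed

\begin{remark}
The hard data differ by $O(\nu)$ from the uniform state
$v^n=\tau b_3\bar v^3/c_m$, $w^n=\mu/\gamma$. The parameter $\nu$ may be taken as
small as we like, at the price of a larger $\delta$ and a smaller $V_0$. For the
parameters of \cite{H} and $\tau=0.5$ ms, this state is $v^n\approx24$ mV,
$w^n\approx0.16$, which is in the physiological range.
\end{remark}

\begin{remark}
Theorem \ref{lower} is an asymptotic, worst-case statement, and we have not
computed its constants. It concerns the error in the potential, and gives no
bound for meeting a fixed residual tolerance. Part (ii) does not exclude coarse
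problems that resolve the length $\delta$ on the whole interface. Part (iii)
holds whatever linear solver is used.
\end{remark}

%----------------------------------------------------------------------
\section{Planar fronts and values of the thresholds}\label{planar}

One may still hope to take much longer steps on simple activation patterns.
Discretization is known to be able to speed up bistable fronts \cite{EV}. We show
that for the simplest pattern the front disappears at a finite time step.

Let $D_i,D_e$ be arbitrary constant symmetric positive definite tensors in
$\R^3$, and let $\mathbf e$ be a unit vector. Put
$\sigma^{-1}=(\mathbf e^TD_i\mathbf e)^{-1}+(\mathbf e^TD_e\mathbf e)^{-1}$. For
functions of $\xi=\mathbf e\cdot x$, the Backward Euler step of \eqref{bido},
without space discretization, from the data
$v^n=v_p\mathbf 1_{\{\xi<0\}}$, $w^n=0$ is
\begin{equation}\label{riemann}
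 -\tau\sigma v''+g(v;0)=c_mv_p\mathbf 1_{\{\xi<0\}} .
\end{equation}
A \emph{front} is a bounded $C^1$ solution that tends to $0$ as
$\xi\to+\infty$. Define
\[
 \mu_2(\tau)=\tau\Big(\frac{2b_2^2}{9b_3}-G\Big)-c_m .
\]

\begin{theorem}\label{front}
Suppose that $b_2>0$ and that $g(v;0)=c_mv_p$ has a single real root $v_+$, which
is simple. Then \eqref{riemann} has a front if and only if $\mu_2<0$, and the
front is unique. Let $\tau$ approach, with $\mu_2<0$, a zero of $\mu_2$ at which
these hypotheses hold. Then the front takes the value $\bar v$ at
\[
 \xi=\frac1{\bar v}\Big(\frac\sigma{2b_3}\Big)^{1/2}\log\frac1{|\mu_2|}+O(1).
\]
\end{theorem}

\begin{proof}
Put
\[
 E(v)=\int_0^vg(t;0)\,dt=\frac{v^2}4\big(\tau b_3(v-2\bar v)^2-2\mu_2\big),
 \qquad E_-(v)=\int_{v_+}^v\big(g(t;0)-c_mv_p\big)\,dt .
\]
Then $E_->0$ away from $v_+$, and $E-E_-=c_mv_p(v-v_0)$ with
$v_0=E_-(0)/(c_mv_p)>0$.

Let $v$ be a front. For $\xi<0$ the function $(v-v_+)^2$ is convex and bounded.
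So $v$ has a limit at $-\infty$, which must be $v_+$. Therefore
$\frac12\tau\sigma v'^2$ equals $E_-(v)$ for $\xi\le0$ and $E(v)$ for $\xi\ge0$.
This forces $v(0)=v_0$. The front takes all values in $(0,v_0]$ on $\xi\ge0$, so
$E\ge0$ on that interval. Also $E>0$ on $(v_0,\infty)$. A zero of $E$ in
$(0,v_0]$ would thus be an equilibrium attained with $v'=0$ at a finite point,
which is impossible. Hence $E>0$ on $(0,\infty)$, that is, $\mu_2<0$.

Conversely, if $\mu_2<0$ then $E(v_+)>0$, so $v_0<v_+$. The decreasing solutions
of the two first order equations with $v(0)=v_0$ join to form the only front.

At a zero of $\mu_2$ we have $E(2\bar v)=0$ and $g(2\bar v;0)=0$. So
$2\bar v\ne v_+$, $E_-(2\bar v)>0$ and $2\bar v<v_0$. Nearby, the value $\bar v$
is taken at $\xi=\int_{\bar v}^{v_0}(\tau\sigma/(2E))^{1/2}\,dv$. The formula
follows by expanding the integrand about $2\bar v$.
\end{proof}

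\medskip\noindent{\bf Values of the thresholds.}
The parameters of \cite{H} are $c_m=1$, $G=1.2$, $v_{th}=13$, $v_p=100$,
$\eta_1=4.4$ and $\eta_2=0.012$, with time in ms and voltage in mV. For
$\tau\le10$ we have $0.099\le b_2\le0.105$ and
$|db_2/d\tau|\le5.3\cdot10^{-4}$. Hence $\mu$ and $\mu_2$ are increasing on
$(0,10]$. Their zeros are
\[
 \tau_*\approx0.368\text{ ms},\qquad\tau_{**}\approx0.714\text{ ms}.
\]
For $\tau>10$ we have $b_2>0.0603$, so $\mu>0.11\tau-1>0$. Thus $\mu>0$ exactly
when $\tau>\tau_*$.

For $\tau\le10$ and $v\le\bar v$ we have
$g(v;0)\le\bar v+3\tau G^2/(8b_2)<100$, and $g(\cdot\,;0)$ is convex beyond
$\bar v$. Theorem \ref{front} therefore applies. For
$\tau_{**}\le\tau\le10$ ms, no bounded planar solution of \eqref{riemann} leaves
the distant tissue at rest.

%----------------------------------------------------------------------
\section{Conclusion}
For the fully implicit Rogers--McCulloch scheme in a homogeneous cube with
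axis-aligned fibers and equal anisotropy ratios, a domain decomposition solver
that is scalable and quasi-optimal for all bounded data with non-negative gate,
uniformly for large subdomains, exists exactly when the discrete current--voltage
relation is monotone. The restriction to about $0.37$ ms in the existing analyses
is thus a property of the scheme, and no choice of preconditioner removes it in
the worst case. At less than twice this step, the planar front generated by step
data no longer exists. It remains open whether the lower bound holds for each
fixed pair of non-proportional tensors and for biophysical ionic models, and how
solvers behave on physiological trajectories between the two thresholds.

\end{document}
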